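# Shuffle Private Summation and Convex Optimization from a Three-Point Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheu, Joseph, Mao, and Peng showed that users who send bits through a shuffler can sum vectors of bounded $\ell_2$ norm almost as accurately as a trusted curator. They built their protocols for stochastic convex optimization on this theorem. We give a short proof of it, for the same protocol and the same range of parameters. A bound on one second difference yields an inequality between three values of the binomial mass function, and summing this inequality over an event yields privacy. The only outside tool is Hoeffding's inequality. The argument also covers adaptive repetition, and it replaces the factor $\log^2(d/\delta)$ in the variance by $\log(1/\delta)$. We then give a self-contained derivation of all six optimization guarantees in their summary table.

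## 1 Introduction

In private vector summation, each of $n$ users holds a vector in $\mathbb R^d$ of norm at most $\Delta$, and an analyzer wants to estimate the sum without learning much about any one vector. In the shuffle model, the analyzer sees the users' messages in random order [CSU+19, EFM+19]. Cheu, Joseph, Mao, and Peng [CJMP22] gave a protocol $\mathcal P_{\rm vec}$ for this problem, in which users round their coordinates, add binomial noise, and report the results in unary. Their main summation theorem (Theorem 3.2 there) says that $\mathcal P_{\rm vec}$ is $(\varepsilon,\delta)$-private and unbiased, with variance $O(d\Delta^2\varepsilon^{-2}\log^2(d/\delta))$. All of their shuffle protocols for stochastic convex optimization (SCO) depend on it.

The original proof has three layers. It imports a tail bound for binomial likelihood ratios, turns it into an instance-specific guarantee for one coordinate, and combines the coordinates through an instance-specific advanced composition theorem. The fully interactive protocol then needs a further composition over rounds. We replace all of these steps with the pointwise inequality
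$$\Phi(z)\le e^{\varepsilon}\,\Phi(z+v)+\tfrac{\delta}{2}\,\Phi(z-kv).$$
Here $\Phi$ is the mass function of the noise, $z$ is a typical noise vector, $v$ is the shift caused by one user, and $k$ is a suitable integer. The last term is $\delta/2$ times a probability mass function, so its sum over any event is at most $\delta/2$.

### 1.1 Our Contributions

1. We prove the summation theorem for $\mathcal P_{\rm vec}$ with variance $O(d\Delta^2\varepsilon^{-2}\log(1/\delta))$ (Theorem 3.2). The complete proof is in Appendices A.1 and A.2. It uses no divergences or composition theorem, and it never estimates the mean or fluctuations of the privacy loss.
2. We show that the same inequality in dimension $dT$ handles $T$ adaptive rounds (Corollary 3.3).
3. We derive the SCO guarantees of [CJMP22] from one intermediate bound (Table 1). A single linear recurrence replaces their case analysis for strongly convex losses, and it loses no $\log\log n$ factors.

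| Loss function | Sequential | Full |
|---|---|---|
| Convex | $DL\rho^{2/3}$ | $DL\rho$ |
| Convex, $\beta$-smooth | $DL\rho+\beta^{1/5}D^{6/5}L^{4/5}\rho^{4/5}$ | as above |
| $\lambda$-strongly convex | $\frac{L^2}{\lambda}\rho^{4/3}$ | $\frac{L^2}{\lambda}\rho^2$ |
| $\lambda$-strongly convex, $\beta$-smooth | $\frac{L^2}{\lambda}\sqrt{\beta/\lambda}\,\rho^2$ | as above |

**Table 1.** Excess loss due to privacy, up to absolute constants. Here $\rho=\sqrt{d\ln(2/\delta)}/(\varepsilon n)$, $L$ is the Lipschitz constant, and $D$ is the diameter of the parameter space. See Theorem 4.1.

### 1.2 Additional Related Work

Binomial noise was introduced by Dwork et al. [DKM+06], and the scalar estimate used in [CJMP22] is due to Ghazi et al. [GGK+21]. Agarwal et al. [ASY+18] analyze the multidimensional binomial mechanism directly. Their bound has a sharper leading constant than ours, but it tracks $\ell_1$, $\ell_2$, and $\ell_\infty$ sensitivities through several correction terms. A recent direct analysis by Zhang et al. [ZTD+26, Lemma 1] expands the log-likelihood ratio into a term linear in the noise, a quadratic term, and a remainder, each of which must then be controlled. Our proof has no such expansion.

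The closest idea appears in the analysis of Skellam noise by Agarwal, Kairouz, and Liu [AKL21]. Following the Gaussian calculation in [Mir17], they bound a Rényi divergence by comparing the mass function at three collinear points, using estimates for Bessel functions. We borrow this choice of three points. The binomial mechanism has infinite Rényi divergence, but on a central box the comparison follows from elementary convexity. Our step from there to $(\varepsilon,\delta)$-privacy is a pointwise form of the usual conversion from Rényi privacy.

The improved variance is already known for other protocols. Asi et al. [AFN+24] obtain it with fewer messages by combining Kashin's representation, an optimal scalar protocol, and advanced composition. Chen, Özgür, and Kairouz [COK22] combine Kashin's representation with a Rényi bound for Poisson binomial distributions. Our contribution is the simpler proof.

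The optimization tools in Section 4 are standard. They are Lan's accelerated method [Lan12], Moreau smoothing and stability [HRS16, BFTT19], and restarts on groups of doubling size [HK14, FKT20]. Combining smoothing with acceleration in the shuffle model is an idea of [CJMP22]. We prove each of these tools in the form that we use.

## 2 Preliminaries

Throughout, $0<\varepsilon\le15$ and $0<\delta<1/2$. Norms are Euclidean, and $O(\cdot)$ hides only absolute constants.

**Differential Privacy.** Two datasets are *neighbors* if they differ in one user's data. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*private* if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. Randomized post-processing preserves this inequality.

**Shuffle Privacy.** In each round of a shuffle protocol, the analyzer selects some users and a local randomizer, and it receives the resulting messages in uniformly random order. The protocol is $(\varepsilon,\delta)$-*shuffle private* if the whole transcript is $(\varepsilon,\delta)$-private. It is *sequentially interactive* if no user takes part twice, and *fully interactive* if users may be reused.

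Running private protocols one after another on fixed disjoint groups of users preserves $(\varepsilon,\delta)$. Indeed, the transcript before the changed user's group has the same law on both datasets, and everything after that group is post-processing.

**Stochastic Convex Optimization.** Let $\Theta\subset\mathbb R^d$ be closed and convex, with diameter $D>0$ and projection map $\Pi$. Each loss $\ell(\cdot,x)$ is convex and $L$-Lipschitz on $\Theta$. Users hold independent samples from a distribution $\mathcal D$. We write $F(\theta)=\mathbb E_{x\sim\mathcal D}\,\ell(\theta,x)$ and let $\theta^*$ minimize $F$ on $\Theta$. The *excess loss* of an output $\bar\theta$ is $\mathbb E F(\bar\theta)-F(\theta^*)$.

We call a convex function $G$ $\beta$-*smooth*, for $\beta>0$, if
$$0\le G(u)-G(w)-\langle\nabla G(w),u-w\rangle\le\tfrac\beta2\|u-w\|^2\qquad(u,w\in\Theta).\tag{1}$$
This holds whenever $\nabla G$ is $\beta$-Lipschitz. As in [CJMP22], gradients of smooth $L$-Lipschitz losses are taken to have norm at most $L$. If the losses are $\lambda$-strongly convex, then
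$$\tfrac\lambda2\|\theta-\theta^*\|^2\le F(\theta)-F(\theta^*)\le 2L^2/\lambda,\tag{2}$$
where the second inequality follows from the first and the Lipschitz bound.

## 3 Vector Summation

We first state the inequality and then apply it to $\mathcal P_{\rm vec}$. Appendix A contains the proofs.

### 3.1 The Three-Point Inequality

For $N\in\mathbb N$ and $R>0$, define
$$k=\Big\lceil\frac2\varepsilon\ln\frac2\delta\Big\rceil,\qquad m_0(N,R)=\frac{20kR^2}{\varepsilon}+8kR+32\ln\frac{4N}{\delta}.$$
Our ranges for $\varepsilon$ and $\delta$ give $k=O(\varepsilon^{-1}\log(1/\delta))$. Hence
$$m_0(N,R)=O\big(R^2\varepsilon^{-2}\log(1/\delta)\big)\quad\text{whenever }N\le R^2.\tag{3}$$

**Lemma 3.1.** *Let $m\ge m_0(N,R)$ be an integer. Let $\Phi$ be the joint mass function on $\mathbb Z^N$ of $N$ independent $\mathrm{Bin}(m,3/8)$ variables, and let $W=[m/4,m/2]^N\cap\mathbb Z^N$. Then $\Phi$ has mass at most $\delta/2$ outside $W$. Moreover, for all $z\in W$ and all $v\in\mathbb Z^N$ with $\|v\|\le R$,*
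$$\Phi(z)\le e^\varepsilon\,\Phi(z+v)+\tfrac\delta2\,\Phi(z-kv).\tag{4}$$

The reason is that $\ln\Phi(z)+5\|z\|^2/m$ is convex near $W$, and $z$ lies on the segment between $z+v$ and $z-kv$. The quadratic correction is what makes the $\ell_2$ norm of $v$ appear.

### 3.2 Vector Sum

Algorithm 1 is the protocol of [CJMP22] with its scalar subroutine written inline. We express their Bernoulli rounding as the floor of a uniformly shifted value, which has the same distribution.

> **Algorithm 1: $\mathcal P_{\rm vec}$**, with parameters $g,b\in\mathbb N$ and $p\in(0,1/2)$.
>
> *Randomizer of user $i$.* For each $j\in[d]$:
> 1. Draw $U_{ij}$ uniformly from $[0,1)$ and set $\hat x_{ij}=\big\lfloor \frac{g}{2\Delta}(x_{ij}+\Delta)+U_{ij}\big\rfloor\in\{0,\dots,g\}$.
> 2. Draw $B_{ij}\sim\mathrm{Bin}(b,p)$.
> 3. Send $\hat x_{ij}+B_{ij}$ copies of $(j,1)$ and $g+b-\hat x_{ij}-B_{ij}$ copies of $(j,0)$.
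>
> *Analyzer.* Let $y_j$ count the messages $(j,1)$. In coordinate $j$, output $\frac{2\Delta}{g}(y_j-pbn)-n\Delta$.

**Theorem 3.2 (Main theorem).** *Let $0<\varepsilon\le15$, $0<\delta<1/2$, $d,n\in\mathbb N$, and $\Delta>0$. Set*
$$g=\lceil\sqrt{n+d}\,\rceil,\qquad b=\lceil m_0(d,2g)/n\rceil,\qquad p=3/8.$$
*On inputs with $\|x_i\|\le\Delta$, the protocol $\mathcal P_{\rm vec}$ is $(\varepsilon,\delta)$-shuffle private. Its output is an unbiased estimate of $\sum_ix_i$, and*
$$\mathbb E\Big\|\mathcal P_{\rm vec}(X)-\sum_ix_i\Big\|^2=O\Big(\frac{d\Delta^2}{\varepsilon^2}\log\frac1\delta\Big).$$

The proof fixes the rounding variables and sums (4) over an event. Since (4) holds pointwise, the shift $v$ may also depend on earlier outputs. This gives the adaptive version.

**Corollary 3.3.** *Suppose the same $n$ users run $\mathcal P_{\rm vec}$ for $T$ rounds. Suppose each input has norm at most $\Delta$ and is a function of its user's data and the earlier outputs. Take $g,p$ as above and $b=\lceil m_0(dT,2g\sqrt T)/n\rceil$. Then the whole transcript is $(\varepsilon,\delta)$-private. Given the data and the past, each output is unbiased and has variance $O(Td\Delta^2\varepsilon^{-2}\log(1/\delta))$.*

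In Theorem 3.2 each user sends $d(g+b)$ messages, with $b=O((1+d/n)\varepsilon^{-2}\log(1/\delta))$. Up to constants, this is no more than the original parameters require at $\Delta=1$. Robustness to dropouts is also retained. Lemma 3.1 holds for every $m\ge m_0$, so after tripling $b$, any third of the users supply enough noise.

## 4 Convex Optimization

We now use $\mathcal P_{\rm vec}$, with $\Delta=L$, to average gradients. Write $\rho=\rho_n=\sqrt{d\ln(2/\delta)}/(\varepsilon n)$. Appendix B contains the proofs for this section.

**Theorem 4.1.** *For each entry $Q$ of Table 1, there is an $(\varepsilon,\delta)$-shuffle private protocol of the indicated type. Its excess loss is $O(DL/\sqrt n+Q)$ in the first two rows and $O(L^2/(\lambda n)+Q)$ in the last two.*

These bounds imply the loss bounds in Theorems 4.3 and 4.7–4.9 of [CJMP22]. The protocols are theirs, with different step sizes, noise levels, and group sizes.

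Only the term $DL\rho$ in the second row needs comment. Their smooth protocol uses batches of size $n(L\rho'/(\beta D))^{2/5}$, where $\rho'=\sqrt d\log(d/\delta)/(\varepsilon n)$. It can therefore take a step only when $L\rho'\le\beta D$. In that range, $DL\rho=O(DL\rho')$ is absorbed by their term $\beta^{1/5}D^{6/5}L^{4/5}\rho'^{4/5}$.

Every entry comes from the following bound.

**Lemma 4.2.** *There is an absolute constant $C\ge1$ with the following property. For all $n\ge1$, $\mu>0$, and $\theta_0\in\Theta$, some $(\varepsilon,\delta)$-shuffle private protocol on $n$ users has excess loss at most*
$$\mu\|\theta_0-\theta^*\|^2+\frac{CL^2}{\mu}\,\psi(n),\tag{5}$$
*where*
$$\psi(n)=\frac1n+\rho_n^2+\begin{cases}\rho_n^{4/3}&\text{(a) with sequential interaction,}\\ \sqrt{\beta/\mu}\;\rho_n^2&\text{(b) with sequential interaction and }\beta\text{-smooth losses,}\\ 0&\text{(c) with full interaction.}\end{cases}$$

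For convex losses we balance the two terms of (5). For strongly convex losses we take $\mu=\lambda/16$ and restart on groups of size $1,2,4,\dots$.

### 4.1 Sequentially Interactive Protocols

For $\gamma>0$, the *Moreau envelope* of a function $f$ on $\Theta$ is
$$f_\gamma(w)=\min_{q\in\Theta}\big\{f(q)+\tfrac\gamma2\|w-q\|^2\big\}.$$
Cases (a) and (b) use Algorithm 2. The surrogate loss $\tilde\ell$ is the envelope $\ell_\gamma$ in case (a) and $\ell$ itself in case (b).

> **Algorithm 2: Accelerated descent**, with parameters $T\le n$ and $\gamma$.
>
> Set $z_0=\theta_0$. For $t=1,\dots,T$, with $\alpha_t=2/(t+1)$:
> 1. Set $w_t=(1-\alpha_t)\theta_{t-1}+\alpha_tz_{t-1}$.
> 2. Let $\bar g_t$ estimate the mean of $\nabla\tilde\ell(w_t,x_i)$ over $\lfloor n/T\rfloor$ new users, using Theorem 3.2.
> 3. Set $z_t=\Pi\big(z_{t-1}-\frac{t}{4\gamma}\bar g_t\big)$ and $\theta_t=(1-\alpha_t)\theta_{t-1}+\alpha_tz_t$.
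>
> Output $\theta_T$.

### 4.2 Fully Interactive Protocol

Case (c) uses Algorithm 3. Because it reuses samples, its analysis needs a stability argument. The rounding error of $\mathcal P_{\rm vec}$ depends on the data, and our argument accounts for this explicitly.

> **Algorithm 3: Full-batch descent**, with parameters $T\le n$ and $\gamma$.
>
> For $t=1,\dots,T$:
> 1. Let $\bar g_t$ estimate the mean of $\nabla\ell_\gamma(\theta_{t-1},x_i)$ over all $n$ users, using Corollary 3.3.
> 2. Set $\theta_t=\Pi(\theta_{t-1}-\bar g_t/\gamma)$.
>
> Output $\frac1T\sum_{t=0}^{T-1}\theta_t$.

## A Proofs for Sum

### A.1 Proof of the Three-Point Inequality

*Proof of Lemma 3.1.* Hoeffding's inequality states that $\Pr[|\mathrm{Bin}(m,p)-mp|>t]\le2e^{-2t^2/m}$. With $t=m/8$, a union bound shows that the mass outside $W$ is at most $2Ne^{-m/32}\le\delta/2$.

Let $\phi$ be the mass function of $\mathrm{Bin}(m,3/8)$. For integers $a$ in $I=[m/8,5m/8]$,
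$$\ln\frac{\phi(a)^2}{\phi(a-1)\phi(a+1)}=\ln\Big(1+\frac1a\Big)+\ln\Big(1+\frac1{m-a}\Big)\le\frac{m}{a(m-a)}\le\frac{10}m.$$
Thus $\ln\phi(a)+5a^2/m$ is a convex sequence on $I\cap\mathbb Z$.

Since $kR\le m/8$, all coordinates of $z$, $z+v$, and $z-kv$ lie in $I$. These three points satisfy
$$(k+1)z=k(z+v)+(z-kv),$$
$$k\|z+v\|^2+\|z-kv\|^2-(k+1)\|z\|^2=k(k+1)\|v\|^2.$$
Applying convexity in each coordinate and adding therefore gives
$$k\ln\frac{\Phi(z)}{\Phi(z+v)}+\ln\frac{\Phi(z)}{\Phi(z-kv)}\le\frac{5k(k+1)R^2}{m}\le\frac{k\varepsilon}2,$$
where the last step uses $k+1\le2k$ and $m\ge20kR^2/\varepsilon$. If (4) failed, the first logarithm would exceed $\varepsilon$ and the second would exceed $\ln(\delta/2)\ge-k\varepsilon/2$. The left side would then exceed $k\varepsilon/2$, a contradiction. ∎

### A.2 Proof for Vector Sum

*Proof of Theorem 3.2.* Let $m=bn$, and take $\Phi$ and $W$ from Lemma 3.1 with $N=d$ and $R=2g$.

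We begin with privacy. The count vector $y$ determines the multiset of messages, so the shuffled view is a post-processing of $y$. Take neighbors $X,X'$ that differ at user $i$, and fix the same rounding variables $U$ in both executions. Let $s$ and $s'$ be the two sums of rounded vectors. Then $y$ has mass function $\Phi(y-s)$ on $X$ and $\Phi(y-s')$ on $X'$. Taking floors changes a difference by at most $1$ in each coordinate, so $v=s-s'$ satisfies
$$\|v\|\le\frac g{2\Delta}\|x_i-x_i'\|+\sqrt d\le2g.$$
For an event $E$, apply (4) to $z=y-s$ whenever $z\in W$. This gives
$$\sum_{y\in E}\Phi(y-s)\le e^\varepsilon\sum_{y\in E}\Phi(y-s')+\frac\delta2\sum_{y}\Phi(y-s-kv)+\sum_{y:\,y-s\notin W}\Phi(y-s).\tag{6}$$
Each of the last two terms is at most $\delta/2$. Averaging over $U$ proves privacy.

For accuracy, $\mathbb E\hat x_{ij}=g(x_{ij}+\Delta)/(2\Delta)$ and $\mathbb EB_{ij}=bp$, so the output is unbiased. Each $y_j$ is a constant plus $n+m$ independent Bernoulli variables. The total variance is therefore at most
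$$d\Big(\frac{2\Delta}g\Big)^2\frac{n+m}4\le d\Delta^2\,\frac{2n+m_0(d,2g)}{g^2}=O\Big(\frac{d\Delta^2}{\varepsilon^2}\log\frac1\delta\Big),$$
by (3) and $n,d\le g^2$. ∎

### A.3 Proof for Adaptive Sums

*Proof of Corollary 3.3.* Use Lemma 3.1 with $N=dT$ and $R=2g\sqrt T$. The transcript is a post-processing of the counts $y=(y_1,\dots,y_T)\in\mathbb Z^{dT}$. Fix all rounding variables. The concatenated rounded sums $s,s'$ and their difference $v$ are now functions of $y$, and block $t$ of each depends only on $y_1,\dots,y_{t-1}$. Each block of $v(y)$ has norm at most $2g$, so $\|v(y)\|\le R$.

For each $h\in\{s,\ s',\ s+kv\}$, the map $y\mapsto y-h(y)$ is a bijection of $\mathbb Z^{dT}$, since it can be inverted one block at a time. Hence $\Phi(y-s(y))$ and $\Phi(y-s'(y))$ are the two laws of $y$. Inequality (6) holds as before, and by these bijections its last two terms are again at most $\delta/2$ each. The accuracy calculation is unchanged, except that (3) contributes a factor $T$. ∎

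## B Proofs for Section 4

### B.1 Proofs for Section 4.1

We first verify the usual properties of the envelope.

**Lemma B.1.** *Let $f$ be convex and $L$-Lipschitz on $\Theta$, and let $q(w)$ be the minimizer defining $f_\gamma(w)$. Then $f_\gamma$ is convex and $\gamma$-smooth, with $\nabla f_\gamma(w)=\gamma(w-q(w))$, and the map $q$ is $1$-Lipschitz. On $\Theta$, we have $\|\nabla f_\gamma\|\le L$ and $f-L^2/(2\gamma)\le f_\gamma\le f$.*

*Proof.* Write $q=q(w)$ and $h=\gamma(w-q)$. Optimality of $q$ gives
$$f(a)\ge f(q)+\langle h,a-q\rangle\qquad(a\in\Theta).\tag{7}$$
Add to this the tangent inequality $\frac\gamma2\|u-a\|^2\ge\frac\gamma2\|w-q\|^2+\langle h,u-a-w+q\rangle$ and minimize over $a$. We obtain $f_\gamma(u)\ge f_\gamma(w)+\langle h,u-w\rangle$. Using $q$ as a candidate in the definition of $f_\gamma(u)$ gives the upper bound in (1). These two bounds prove the claims about convexity, smoothness, and the gradient.

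Next, add (7) for $w$ with $a=q'=q(w')$ to (7) for $w'$ with $a=q$. This yields $\|q-q'\|^2\le\langle w-w',q-q'\rangle$, so $q$ is $1$-Lipschitz.

For $w\in\Theta$, taking $a=w$ in (7) gives $\|h\|^2/\gamma\le f(w)-f(q)\le L\|h\|/\gamma$, so $\|h\|\le L$. Finally,
$$f(w)\ge f_\gamma(w)\ge f(w)+\min_{r\ge0}\big(\tfrac\gamma2r^2-Lr\big)=f(w)-\frac{L^2}{2\gamma}.\qquad∎$$

*Proof of Lemma 4.2(a) and (b).* Algorithm 2 is private because its batches are disjoint. Set $\gamma=\mu T^2/4$, and suppose that $\tilde\ell$ is $\gamma$-smooth with gradients of norm at most $L$. Let $G=\mathbb E_x\tilde\ell(\cdot,x)$. By Theorem 3.2 and $\lfloor n/T\rfloor\ge n/(2T)$, the error $\xi_t=\bar g_t-\nabla G(w_t)$ has mean zero given the past, and its second moment is at most
$$\sigma^2=O\big(L^2(T/n+T^2\rho^2)\big).$$

Let $A_t=t(t+1)/2$ and $c_t=z_t-z_{t-1}$, and let $H\le G$ be the affine tangent to $G$ at $w_t$. We have $\theta_t-w_t=\alpha_tc_t$, $A_t\alpha_t=t$, and $A_t\alpha_t^2\le2$. Thus (1) gives
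$$\begin{aligned}A_tG(\theta_t)&\le A_{t-1}H(\theta_{t-1})+tH(z_t)+\gamma\|c_t\|^2\\&\le A_{t-1}G(\theta_{t-1})+tG(\theta^*)+t\langle\bar g_t-\xi_t,z_t-\theta^*\rangle+\gamma\|c_t\|^2.\end{aligned}$$
Optimality of the projection and the AM–GM inequality give, respectively,
$$\begin{aligned}t\langle\bar g_t,z_t-\theta^*\rangle&\le2\gamma\big(\|z_{t-1}-\theta^*\|^2-\|z_t-\theta^*\|^2-\|c_t\|^2\big),\\-t\langle\xi_t,z_t-\theta^*\rangle&\le-t\langle\xi_t,z_{t-1}-\theta^*\rangle+\gamma\|c_t\|^2+\frac{t^2\|\xi_t\|^2}{4\gamma}.\end{aligned}$$
After substitution the $\|c_t\|^2$ terms cancel, and $\langle\xi_t,z_{t-1}-\theta^*\rangle$ has mean zero. Sum over $t$ and divide by $A_T$. Since $A_T\ge T^2/2$ and $\sum_tt^2\le TA_T$,
$$\begin{aligned}\mathbb EG(\theta_T)-G(\theta^*)&\le\frac{4\gamma}{T^2}\|\theta_0-\theta^*\|^2+\frac{T\sigma^2}{4\gamma}\\&=\mu\|\theta_0-\theta^*\|^2+O\Big(\frac{L^2}\mu\Big(\frac1n+T\rho^2\Big)\Big).\end{aligned}\tag{8}$$

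For (a), take $\tilde\ell=\ell_\gamma$ and $T=\min\{n,\lceil\rho^{-2/3}\rceil\}$. By Lemma B.1, replacing $G$ by $F$ in (8) costs at most $L^2/(2\gamma)=2L^2/(\mu T^2)$. The claim follows from $T\rho^2\le\rho^{4/3}+\rho^2$ and $T^{-2}\le1/n+\rho^{4/3}$.

For (b), take $\tilde\ell=\ell$ and $T=\lceil2\sqrt{\beta/\mu}\,\rceil$, so that $\gamma\ge\beta$. If $T\le n$, then (8) proves the claim. Otherwise, $\rho\ge1/(15n)$ implies $\rho^{-2/3}\le7n\le14\sqrt{\beta/\mu}$, and the protocol from (a) already meets the required bound. ∎

### B.2 Proofs for Section 4.2

*Proof of Lemma 4.2(c).* Run Algorithm 3 with $T=\min\{n,\lceil\rho^{-2}\rceil\}$ and $\gamma=\mu T$. It is private by Corollary 3.3. Let $q_i$ be the map of Lemma B.1 for $\ell(\cdot,x_i)$. The update can be written as
$$\theta_t=\Pi\Big(\frac1n\sum_iq_i(\theta_{t-1})-\frac{\xi_t}\gamma\Big).$$
Given the data and the past, $\xi_t$ has mean zero and second moment at most $\sigma^2=O(TL^2\rho^2)$.

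We first bound the empirical loss $\hat F=\frac1n\sum_i\ell(\cdot,x_i)$. Expanding the square and using Lemma B.1 gives, for $\theta\in\Theta$,
$$\|q_i(\theta)-\theta^*\|^2\le\|\theta-\theta^*\|^2-\frac2\gamma\big(\ell(\theta,x_i)-\ell(\theta^*,x_i)\big)+\frac{2L^2}{\gamma^2}.$$
Average over $i$ using convexity of the squared norm. The noise adds at most $\sigma^2/\gamma^2$ in expectation, and projection does not increase the distance to $\theta^*$. Telescoping yields
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\hat F(\theta_t)-F(\theta^*)\le\frac\gamma{2T}\|\theta_0-\theta^*\|^2+\frac{2L^2+\sigma^2}{2\gamma}.\tag{9}$$

To pass to population loss, let $\theta_t'$ be a second run in which $x_i$ is replaced by an independent sample. Give the two runs the same binomial variables and independent rounding variables. Their averaged $q$-values differ by at most $\|\theta_{t-1}-\theta'_{t-1}\|+2L/(\gamma n)$, because each map is $1$-Lipschitz and moves points of $\Theta$ by at most $L/\gamma$.

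The binomial noise cancels in $\xi_t-\xi'_t$. What remains is the difference of two conditionally independent, centered rounding errors, each with second moment at most $dL^2/(g^2n)\le L^2/n$. Let $r_t=\mathbb E\|\theta_t-\theta_t'\|^2$. Using $(a+c)^2\le(1+1/n)a^2+(1+n)c^2$, we get
$$r_t\le\Big(1+\frac1n\Big)r_{t-1}+\frac{10L^2}{\gamma^2n},\qquad r_0=0.$$
Hence $r_t\le10(e-1)L^2/\gamma^2\le(5L/\gamma)^2$ for $t\le n$. Since $\theta'_t$ has the law of $\theta_t$ and is independent of $x_i$,
$$\mathbb EF(\theta_t)=\mathbb E\,\ell(\theta_t',x_i)\le\mathbb E\,\ell(\theta_t,x_i)+5L^2/\gamma.$$
Average this over $i$ and $t$, and apply (9) and convexity of $F$. The excess loss is at most
$$\mu\|\theta_0-\theta^*\|^2+O\Big(\frac{L^2}\mu\Big(\frac1T+\rho^2\Big)\Big).$$
This proves the claim because $1/T\le1/n+\rho^2$. ∎

### B.3 Proof of Theorem 4.1

*Convex losses.* In cases (a) and (c), take $\mu=(L/D)\sqrt{\psi(n)}$. Then (5) is $O(DL\sqrt{\psi(n)})$, which is the required bound in case (c). It is also the required bound in case (a) when $\rho\le1$. When $\rho>1$, the trivial bound $DL$ suffices.

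In case (b), take $\mu=\mu_1+\mu_2$, where
$$\mu_1=\frac LD\Big(\frac1{\sqrt n}+\rho\Big),\qquad\mu_2=\Big(\frac{\sqrt\beta L^2\rho^2}{D^2}\Big)^{2/5}.$$
Then $L^2(1/n+\rho^2)/\mu\le\mu_1D^2$ and $\sqrt\beta L^2\rho^2/\mu^{3/2}\le\mu_2D^2$. Thus (5) is $O(\mu_1D^2+\mu_2D^2)$, as required.

*Strongly convex losses.* Take $\mu=\lambda/16$. Form disjoint groups of sizes $1,2,\dots,2^K$, with $K$ as large as possible, so that $2^K\ge n/4$. Apply Lemma 4.2 to the groups in order, starting each run from the previous output. This preserves privacy and the type of interaction.

Let $\mathcal E_i$ be the excess loss after the group of size $2^i$, and let $\mathcal E_{-1}$ be the initial excess loss. By (2) and (5),
$$\mathcal E_i\le\frac18\mathcal E_{i-1}+\frac{16CL^2}\lambda\psi(2^i),\qquad\mathcal E_{-1}\le\frac{2L^2}\lambda.$$
In all three cases, $\psi$ is decreasing, $\psi(1)\ge1$, and $\psi(r)\le4\psi(2r)$. Induction gives $\mathcal E_i\le32CL^2\psi(2^i)/\lambda$, and so
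$$\mathcal E_K=O\big(L^2\psi(n)/\lambda\big).$$
This is the required bound in case (c). In case (b), the term $\rho^2$ is absorbed because $\beta\ge\lambda$. In case (a), it is absorbed when $\rho\le1$, and (2) suffices when $\rho>1$. ∎
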